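\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the equivalence between time and norm optimal controls
of exactly controllable linear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an exactly controllable linear stochastic differential equation (SDE)
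and a square integrable target that is known at time $T_0$. Y.~Wang proved that
the minimal time problem under an $L^2$ bound on the control is equivalent to
the minimal norm problem posed at the minimal time, provided that this time is
finite and larger than $T_0$. His proof constructs the optimal control from a
Riccati equation and a backward SDE. We deduce the theorem from one elementary
inequality, obtained by taking a conditional expectation in the state equation.
The proof also applies to bounded random coefficients. For constant coefficients
we show separately that the minimal norm is locally $\frac12$-H\"older continuous
at positive times $T\geq T_0$, and that it is strictly decreasing when the target
is zero and the initial state is not.
\end{abstract}

\medskip
\noindent{\bf Keywords:} minimal time control, minimal norm control, exact
controllability, stochastic differential equation

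\medskip
\noindent{\bf AMS 2020 subject classification:} 93E20, 93B05, 49N10

\section{Introduction}\label{sec-intro}

Fix a one-dimensional standard Brownian motion $W$ on a complete probability
space $(\Omega,\cF,\mathbb P)$, and let $\mathbb F=\{\cF_t\}_{t\geq0}$ be the
augmented filtration that it generates. We write $H_t=L^2_{\cF_t}(\Omega;\R^n)$
for the Hilbert space of square integrable $\cF_t$-measurable random vectors,
and $\cU=L^2_{\mathbb F}(0,\infty;\R^m)$ for the Hilbert space of progressively
measurable processes $u$ with $\E\int_0^\infty|u(t)|^2\rd t<\infty$. The norms of
these spaces are denoted by $\|\cdot\|$, and Euclidean and matrix operator norms
by $|\cdot|$. A control defined on a bounded interval is identified with its
extension by zero.

Our subject is the linear controlled stochastic differential equation (SDE)
\begin{equation}\label{sys}
\mathrm dx(t)=\big[Ax(t)+Bu(t)\big]\rd t+\big[Cx(t)+Du(t)\big]\rd W(t),
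\qquad t\geq0,
\end{equation}
with $A,C\in\R^{n\times n}$, $B,D\in\R^{n\times m}$ and $u\in\cU$. It has a
unique solution $x(\cdot\,;x_0,u)$ starting from $x_0\in\R^n$. The state
$x(t;x_0,u)\in H_t$ is linear in $(x_0,u)$ and does not depend on the values of
$u$ after time $t$. By It\^o's isometry and Gronwall's inequality, for each $b>0$
there is a constant $c_0=c_0(b)$ such that
\begin{equation}\label{apriori}
\sup_{0\leq t\leq b}\|x(t;x_0,u)\|\leq c_0\big(|x_0|+\|u\|\big)
\qquad\forall\,x_0\in\R^n,\ u\in\cU;
\end{equation}
see, e.g., \cite[Chapter 1]{YZ}.

One may ask how soon a target can be reached with a given amount of energy, or
how little energy suffices to reach it at a given time. For deterministic
systems the relation between these questions is classical; see
\cite{Fattorini,GL,WZ,QW}. Liu, Yang and Zhong \cite{LYZ} studied it for a
stochastic heat equation with zero target. For \eqref{sys} with a general random
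target, the equivalence of the two problems is due to Y.~Wang
\cite[Theorem 2.11]{Wang}, and we know of no other proof. The purpose of this
paper is to give a short and elementary one. As in \cite{Wang}, the standing
assumption is exact controllability:

\medskip
\noindent{\bf (A)} For all $t>0$, $x_0\in\R^n$ and $\eta\in H_t$, some
$u\in\cU$ satisfies $x(t;x_0,u)=\eta$.

\medskip
Let $x_0\in\R^n$, $T_0\geq0$ and $\xi\in H_{T_0}$. For $N\geq0$, put
$\cU_N=\{u\in\cU\mid\|u\|\leq N\}$. Problem $(TP)^N_{x_0,\xi}$ asks for the
\emph{minimal time}
\begin{equation}\label{TP}
T(N,x_0,\xi)=\inf\big\{t>0\,\big|\,x(t;x_0,u)=\xi\text{ for some }u\in\cU_N\big\},
\end{equation}
where $\inf\emptyset=\infty$. When this time is finite, a control in $\cU_N$
whose state equals $\xi$ at that time is a \emph{minimal time control}. For
$T>0$, Problem $(NP)^T_{x_0,\xi}$ asks for the \emph{minimal norm}
\begin{equation}\label{NP}
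N(T,x_0,\xi)=\inf\big\{\|u\|\,\big|\,u\in L^2_{\mathbb F}(0,T;\R^m),\
x(T;x_0,u)=\xi\big\},
\end{equation}
and a control attaining this infimum is a \emph{minimal norm control}.

\begin{definition}[{\cite[Definition 1.3]{Wang}}]\label{def-equiv}
We call $(TP)^N_{x_0,\xi}$ and $(NP)^T_{x_0,\xi}$ \emph{equivalent} if
\begin{enumerate}
\item[\rm(i)] a minimal time control and a minimal norm control exist;
\item[\rm(ii)] every minimal time control, restricted to $(0,T)$, is a minimal
norm control;
\item[\rm(iii)] every minimal norm control, extended by zero, is a minimal time
control.
\end{enumerate}
\end{definition}

Wang's theorem, Theorem \ref{main} below, states that under {\bf (A)} the
problems are equivalent whenever $T=T(N,x_0,\xi)\in(T_0,\infty)$. As in
\cite{Wang} and in the deterministic theory, it follows quickly from the identity
$N(T,x_0,\xi)=N$. In \cite{Wang} this identity is deduced from the continuity of
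$N(\cdot,x_0,\xi)$. To prove that continuity, the system is put in a normal form,
a backward linear-quadratic problem is solved through a Riccati equation, the
Riccati solution is identified with a Gramian, and each term in the resulting
formula for the control is estimated as the horizon varies. We replace all of
this by three observations.

\medskip
{\bf (a)} \emph{Errors can be corrected.} By the open mapping theorem, an error
$e\in H_s$ in the state at time $s$ can be removed by adding a control of norm at
most $K(s)\|e\|$, where $K(s)$ is finite.

{\bf (b)} \emph{Stopping early makes a small error.} Suppose that the target is
reached at time $t$ and is already known at time $s<t$. Conditioning on $\cF_s$
removes the stochastic integral, so the error at time $s$ is $O(\sqrt{t-s})$,
uniformly over bounded sets of controls.

{\bf (c)} \emph{The resulting inequality bounds its own constant.} Together,
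(a) and (b) compare the minimal norms at times $s$ and $t$, with a constant
proportional to $K(s)$. The same comparison, applied to all targets in the unit
ball of $H_s$, shows that $K(s)$ stays bounded as $s\uparrow t$.

\medskip
The individual tools are standard. Correcting a terminal error by means of
controllability is a familiar device of the deterministic theory cited above,
and (c) is modelled on the usual proof that surjectivity of an operator survives
small perturbations. An, Gao and Wang \cite[Lemma 3.1 and Theorem 3.2]{AGW} use
the open mapping theorem and conditioning over a short final interval for a
different purpose, namely to derive rank conditions for mean-field systems. Our
contribution is the combination in Lemma \ref{compare}, and the observation that
this one-sided estimate suffices. It does not yield the explicit formula for the
optimal control given in \cite[Proposition 2.7]{Wang}.

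We record (a) now, along with the well-known solvability of the minimal norm
problem (cf.\ \cite{WYYY} and \cite[Proposition 4.1]{AGW}).

\begin{lemma}\label{basic}
Assume {\bf (A)}, and let $t>0$, $x_0\in\R^n$ and $\eta\in H_t$. Then
$(NP)^t_{x_0,\eta}$ has a unique minimal norm control. Moreover, the number
\[
K(t)=\sup\big\{N(t,0,e)\,\big|\,e\in H_t,\ \|e\|\leq1\big\}
\]
is finite, and
\begin{equation}\label{correct}
N(t,x_0,\eta)\leq\|u\|+K(t)\,\|\eta-x(t;x_0,u)\|\qquad\forall\,u\in\cU.
\end{equation}
\end{lemma}

\begin{proof}
The linear map $v\mapsto x(t;0,v)$ from $L^2_{\mathbb F}(0,t;\R^m)$ to $H_t$ is
bounded by \eqref{apriori} and onto by {\bf (A)}. Hence the controls steering
$x_0$ to $\eta$ form a nonempty closed affine set, which has a unique element of
least norm. The open mapping theorem gives $K(t)<\infty$. Given $u$, put
$e=\eta-x(t;x_0,u)$ and let $v$ be the minimal norm control of $(NP)^t_{0,e}$.
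Then $\|v\|\leq K(t)\|e\|$ and $x(t;x_0,u+v)=\eta$, which proves \eqref{correct}.
\end{proof}

The paper has two further sections. Section \ref{sec-general} proves the
equivalence for a general target, and then recovers the continuity theorem of
\cite{Wang} with a better exponent. Section \ref{sec-zero} treats the target
$\xi=0$, for which the minimal time and minimal norm functions are inverse to
each other when $x_0\neq0$.

\section{Equivalence of the two problems with a general target}\label{sec-general}

The following lemma bounds the price of reaching a target slightly earlier. It
contains observations (b) and (c).

\begin{lemma}\label{compare}
Assume {\bf (A)} and let $b>0$. There is a constant $c=c(b)$ such that, for all
$0<s\leq t\leq b$, $x_0\in\R^n$ and $\eta\in H_s$,
\begin{equation}\label{earlier}
N(s,x_0,\eta)\leq N(t,x_0,\eta)+cK(s)\sqrt{t-s}\,\big(|x_0|+N(t,x_0,\eta)\big).
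\end{equation}
Consequently, for such $s$ and $t$,
\begin{equation}\label{Kbound}
K(s)\leq2K(t)\qquad\text{whenever}\quad cK(t)\sqrt{t-s}\leq\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the minimal norm control of $(NP)^t_{x_0,\eta}$ and let $x$ be its
state. Integrate \eqref{sys} over $[s,t]$ and condition on $\cF_s$. Since
$x(t)=\eta$ is $\cF_s$-measurable, we get
\[
\eta-x(s)=\E\Big[\int_s^t\big(Ax(r)+Bu(r)\big)\rd r\,\Big|\,\cF_s\Big].
\]
Conditional expectation is a contraction in $L^2$. Thus the Cauchy--Schwarz
inequality and \eqref{apriori} give, with $c=|A|c_0\sqrt b+|B|$,
\begin{equation}\label{error}
\|\eta-x(s)\|\leq\sqrt{t-s}\,\Big(\E\int_s^t|Ax(r)+Bu(r)|^2\rd r\Big)^{1/2}
\leq c\sqrt{t-s}\,\big(|x_0|+\|u\|\big).
\end{equation}
As $\|u\|=N(t,x_0,\eta)$, inequality \eqref{correct} at time $s$ yields
\eqref{earlier}.

Now put $x_0=0$ in \eqref{earlier} and take the supremum over $\eta$ in the unit
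ball of $H_s$, which is contained in that of $H_t$. This gives
\[
K(s)\leq K(t)+cK(s)\sqrt{t-s}\,K(t).
\]
Under the condition in \eqref{Kbound}, the last term is at most $\frac12K(s)$.
Since $K(s)$ is finite, that term can be absorbed into the left-hand side.
\end{proof}

We apply the lemma once on each side of the minimal time.

\begin{proposition}\label{identity}
Assume {\bf (A)}, and let $x_0\in\R^n$, $T_0\geq0$, $\xi\in H_{T_0}$ and
$N\geq0$. If $T=T(N,x_0,\xi)$ lies in $(T_0,\infty)$, then $N(T,x_0,\xi)=N$.
\end{proposition}

\begin{proof}
Write $\nu(t)=N(t,x_0,\xi)$, and take $b=T+1$ in Lemma \ref{compare}.

By \eqref{TP}, there are times $t_k\in[T,b]$ with $t_k\to T$ and
$\nu(t_k)\leq N$. Inequality \eqref{earlier} with $(s,t)=(T,t_k)$ gives
\[
\nu(T)\leq N+cK(T)\sqrt{t_k-T}\,\big(|x_0|+N\big).
\]
Letting $k\to\infty$, we obtain $\nu(T)\leq N$.

If $T_0<s<T$, then $\nu(s)>N$, for otherwise the minimal norm control of
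$(NP)^s_{x_0,\xi}$ would belong to $\cU_N$ and reach $\xi$ before time $T$. For
$s$ close enough to $T$, \eqref{earlier} and \eqref{Kbound} with $t=T$ therefore
give
\[
N<\nu(s)\leq\nu(T)+2cK(T)\sqrt{T-s}\,\big(|x_0|+\nu(T)\big).
\]
Letting $s\uparrow T$, we obtain $N\leq\nu(T)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.11]{Wang}}]\label{main}
Assume {\bf (A)}, and let $x_0\in\R^n$, $T_0\geq0$, $\xi\in H_{T_0}$ and
$N\geq0$. If $T=T(N,x_0,\xi)$ lies in $(T_0,\infty)$, then Problems
$(TP)^N_{x_0,\xi}$ and $(NP)^T_{x_0,\xi}$ are equivalent.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, $(NP)^T_{x_0,\xi}$ has a unique minimal norm control. Its
zero extension reaches $\xi$ at time $T$ and has norm $N$ by Proposition
\ref{identity}, so it is a minimal time control. This proves (i) and (iii) of
Definition \ref{def-equiv}. If $u_*$ is any minimal time control, then its
restriction to $(0,T)$ steers $x_0$ to $\xi$, and so
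\[
N=N(T,x_0,\xi)\leq\big\|u_*|_{(0,T)}\big\|\leq\|u_*\|\leq N.
\]
Equality holds throughout, which proves (ii).
\end{proof}

\begin{remark}\label{scope}
(1) In \cite{Wang} it is also assumed that $\xi\notin H_t$ for all $t<T_0$. We
did not need this.

(2) So far, the coefficients have entered only through linearity, {\bf (A)},
\eqref{apriori} and their bounds on $[0,b]$. Hence Theorem \ref{main} holds, with
the same proof, when $A,B,C,D$ are bounded progressively measurable processes
for which {\bf (A)} is satisfied. One only has to read $|A|$ and $|B|$ as
essential suprema.
\end{remark}

The proof of the equivalence is now complete, and nothing below is needed for
it. We go on to recover the continuity theorem of \cite{Wang}, for which we use
that the coefficients are constant. The next lemma shows that $K$ is then
nonincreasing. The idea, a standard one, is to delay the Brownian motion along
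with the control, so that adaptedness is preserved; for a recent use of this
invariance in controllability, see \cite[Section 3.2]{SYZ}.

\begin{lemma}\label{shift}
Assume {\bf (A)}, with constant coefficients, and let $0<s<t$. For every
$\eta\in H_t$ there is $u\in\cU$ that vanishes outside $(t-s,t)$ and satisfies
$x(t;0,u)=\eta$ and $\|u\|\leq K(s)\|\eta\|$. In particular, $K(t)\leq K(s)$.
\end{lemma}

\begin{proof}
Put $h=t-s$. The Brownian motion $\widetilde W(r)=W(h+r)-W(h)$ is independent of
$\cF_h$; let $\{\widetilde\cF_r\}_{r\geq0}$ be its augmented filtration.
Controls, states and targets are functionals of the Brownian path. Hence
{\bf (A)} and the value of $K(s)$ are unchanged when $W$ and its filtration are
replaced by $\widetilde W$ and $\{\widetilde\cF_r\}$.

Suppose first that $\eta=\sum_i\one_{E_i}\eta_i$, where the sets $E_i\in\cF_h$
form a finite partition of $\Omega$ and
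$\eta_i\in L^2_{\widetilde\cF_s}(\Omega;\R^n)$. For the system driven by
$\widetilde W$, choose $\{\widetilde\cF_r\}$-progressive controls $u_i$ on
$(0,s)$ with $\|u_i\|\leq K(s)\|\eta_i\|$, whose states satisfy $x_i(0)=0$ and
$x_i(s)=\eta_i$. Set
\[
u(h+r)=\sum_i\one_{E_i}u_i(r)\quad\text{for }0<r<s,
\qquad u=0\quad\text{outside }(h,t).
\]
Then $u\in\cU$, because $\cF_h\vee\widetilde\cF_r=\cF_{h+r}$. The factors
$\one_{E_i}$ can be moved inside stochastic integrals over subintervals of
$[h,t]$, so $x(h+r;0,u)=\sum_i\one_{E_i}x_i(r)$. Thus $x(t;0,u)=\eta$ and, by
independence,
\[
\|u\|^2=\sum_i\mathbb P(E_i)\|u_i\|^2
\leq K(s)^2\sum_i\mathbb P(E_i)\|\eta_i\|^2=K(s)^2\|\eta\|^2.
\]

Since $\cF_t=\cF_h\vee\widetilde\cF_s$, every $\eta\in H_t$ is the $L^2$ limit of
a sequence of such targets. The corresponding controls are bounded in $\cU$, so
a subsequence converges weakly. Its limit has the required properties, because
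$u\mapsto x(t;0,u)$ is bounded and linear and the norm is weakly lower
semicontinuous.
\end{proof}

\begin{theorem}\label{holder}
Assume {\bf (A)}, with constant coefficients, and let $x_0\in\R^n$ and
$\xi\in H_{T_0}$. Then $N(\cdot,x_0,\xi)$ and its square are $\frac12$-H\"older
continuous on every compact interval $[a,b]$ with $a>0$ and $a\geq T_0$.
\end{theorem}

\begin{proof}
Write $\nu=N(\cdot,x_0,\xi)$. By Lemma \ref{shift}, $K\leq K(a)$ on $[a,b]$.
Taking $u=0$ in \eqref{correct} shows that
$\nu\leq M:=K(a)\big(\|\xi\|+c_0|x_0|\big)$ on $[a,b]$, so it suffices to treat
$\nu$ itself. Let $a\leq s<t\leq b$. By \eqref{earlier},
\[
\nu(s)-\nu(t)\leq cK(a)\big(|x_0|+M\big)\sqrt{t-s}.
\]
For the opposite direction, let $u$ be the minimal norm control of
$(NP)^s_{x_0,\xi}$, extended by zero, and let $x$ be its state. Then
$x(t)-\xi=\int_s^tAx(r)\rd r+\int_s^tCx(r)\rd W(r)$. Hence \eqref{correct},
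It\^o's isometry and \eqref{apriori} give
\[
\nu(t)-\nu(s)\leq K(a)\|x(t)-\xi\|
\leq K(a)\big(|A|\sqrt b+|C|\big)c_0\big(|x_0|+M\big)\sqrt{t-s}.\qedhere
\]
\end{proof}

\begin{remark}
In \cite[Theorem 2.9]{Wang} the exponent obtained for $N^2(\cdot,x_0,\xi)$ is
$\frac14$. If $T_0>0$, Theorem \ref{holder} covers the whole of $[T_0,\infty)$.
If $T_0=0$, the left endpoint has to be omitted in both statements: the minimal
norm is defined only at positive times, and it can tend to infinity at $0$, as
Lemma \ref{monotone} shows.
\end{remark}

\section{Equivalence of the two problems with zero target}\label{sec-zero}

We now take $\xi=0$ and $T_0=0$, and drop the target from the notation.

\begin{lemma}\label{monotone}
Assume {\bf (A)}, with constant coefficients, and let $x_0\neq0$. Then
$N(\cdot,x_0)$ is positive and strictly decreasing on $(0,\infty)$, and
$N(t,x_0)\to\infty$ as $t\downarrow0$.
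\end{lemma}

\begin{proof}
Let $0<s<t$, and let $u$ be the minimal norm control of $(NP)^s_{x_0}$. It is
nonzero, because $\E\,x(s;x_0,0)=e^{sA}x_0\neq0$. Its zero extension keeps the
state at $0$ after time $s$, so $x(t;x_0,u)=0$. Apply Lemma \ref{shift} with
$t-s$ in place of $s$ and with $\eta=-x(t;x_0,0)$. This gives a control $w$ that
vanishes outside $(s,t)$ and satisfies $x(t;x_0,w)=0$. Every convex combination
of $u$ and $w$ steers $x_0$ to $0$ at time $t$, and $u$ and $w$ are orthogonal.
Therefore, for small $\theta>0$,
\[
N(t,x_0)^2\leq(1-\theta)^2\|u\|^2+\theta^2\|w\|^2<\|u\|^2=N(s,x_0)^2.
\]
Finally, the derivation of \eqref{error} is also valid for $s=0$. With $\eta=0$
and $b=1$ it gives $|x_0|\leq c\sqrt t\,\big(|x_0|+N(t,x_0)\big)$ for
$0<t\leq1$, which proves the last claim.
\end{proof}

\begin{corollary}\label{inverse}
Under the assumptions of Lemma \ref{monotone}, put
$\widehat N(x_0)=\lim_{T\to\infty}N(T,x_0)$. Then $N(\cdot,x_0)$ is a decreasing
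homeomorphism from $(0,\infty)$ onto $(\widehat N(x_0),\infty)$, with inverse
$T(\cdot,x_0)$. For every $T>0$, Problems $(TP)^{N(T,x_0)}_{x_0}$ and
$(NP)^T_{x_0}$ are equivalent.
\end{corollary}

\begin{proof}
Theorem \ref{holder} and Lemma \ref{monotone} show that $N(\cdot,x_0)$ is a
decreasing homeomorphism between these intervals. Let $N=N(T,x_0)$. Since minimal
norms are attained, a control in $\cU_N$ can steer $x_0$ to $0$ at time $t>0$
exactly when $N(t,x_0)\leq N$, that is, when $t\geq T$. Thus $T(N,x_0)=T$, and
Theorem \ref{main} applies.
\end{proof}

\begin{remark}
Corollary \ref{inverse} contains \cite[Proposition 3.3 and Corollary 3.4]{Wang}.
There, strict monotonicity is stated up to the first time $T_{sup}$ at which
$N(\cdot,x_0)$ equals $\widehat N(x_0)$. Lemma \ref{monotone} shows that
$T_{sup}=\infty$. For strict monotonicity in the case of a stochastic heat
equation, see \cite[Proposition 4.5(a)]{LYZ}.
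\end{remark}

\end{document}
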